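\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lcm}{\operatorname{lcm}}

\begin{document}

\title{Divisibility of Periods Sets the Asymptotic Storage Capacity
for Limit Cycles in an Associative Memory Model
with Synaptic Delay and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{Abstract}
A network of $N$ neurons with only $N^2$ synapses can store an
arbitrarily large multiple of $N$ patterns as one long sequence, if
those synapses are selected from delay lines of a large length $L$.
We ask what happens when the memories are limit cycles.
Let $\rho(d)$ be the fraction of the random patterns that lie in cycles
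whose period divides $d$. We consider error-free storage with optimal
weights and no self-connections. We let $N\to\infty$ first, and then
let $L$ and the shortest period grow. The storage capacity is
asymptotically
\[
\min\Big\{\log_2L,\ \min_d\frac{\log_2d}{\rho(d)}\Big\}.
\]
The lower bound assumes that this value is at most quasi-polynomial in
the shortest period, which holds if the longest period is at most a
fixed power of the shortest. It is attained by repeated overgrowth and
pruning, and every stored cycle attracts all states with a sufficiently
small constant fraction of errors.
Thus the capacity saturates as $L$ grows. It saturates at about
$\log_2X$ for a single period $X$, at
$\exp((\sqrt2+o(1))\sqrt{\ln X\ln\ln X})$ for periods spread uniformly
over $(X/2,X]$, and at about $X/\ln2$ for suitably weighted prime
periods up to $X$. The last value is asymptotically the best possible
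for periods up to $X$.

\medskip
\centerline{keywords}
associative memory, delay, synaptic pruning, limit cycle,
storage capacity, least common multiple

\section{Introduction}
Removing weak synapses after learning increases the number of patterns
stored per remaining synapse \cite{Chechik,MKiO}. Miyoshi and Okada
\cite{MO} turned this into a gain for the whole network. They supplied
each neuron with delays up to $L$ and pruned the $N^2L$ connections back
to $N^2$. By statistical neurodynamics they obtained the storage
capacity $(4/\pi)\ln L$ for correlation learning with systematic
pruning. They took this divergence as evidence that the brain favors
sequences and limit cycles over equilibrium states.

Their calculation concerns one long sequence, however, and limit cycles
behave differently. In a cycle of period $p$, the delays $l$ and $l+p$
deliver the same signal. If all cycles have period $p$, pruning by a
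threshold keeps each surviving synapse in about $L/p$ identical copies,
and no learning rule can profit from delays beyond $p$. On the other
hand, by the Chinese remainder theorem, a single long delay can realize
independently chosen phases for several coprime periods. This raises the
question of which collections of limit cycles retain the divergence.

Cycles in delayed networks were studied by Herz, Li and van Hemmen
\cite{HLH} and by Bauer and Krey \cite{BK}. For correlation learning
without delays, Mimura, Kawamura and Okada \cite{MKaO} found that the
capacity for cycles of a common period rises from $0.138$ to $0.269$
with the period. Aguilera and De Martino \cite{AD} recently showed by
dynamical mean-field theory that a spread of frequencies raises the
capacity, by a factor of about two to three. Concerning the selection of
synapses, Maass and Schmitt \cite{MS} proved that $n$ programmable
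delays give a neuron a VC dimension of order $n\log n$. The capacity of
a perceptron that selects among independent inputs has been calculated
by the replica method \cite{Bouten,XOK}. Coprime periods have been used
to extend the range of grid codes \cite{Fiete}, and to construct
networks with long attractors that are not prescribed in advance
\cite{Kumar}. We know of no earlier determination of the capacity for
prescribed cycles of mixed periods when delays are selected.

In this paper we determine it to leading order, for optimal weights
without self-connections and for large $L$ and large periods. For each
integer $d$, the cycles whose period divides $d$ can contain at most
about $N\log_2\min(d,L)$ patterns. This follows by counting. Our main
result is that these conditions together are also sufficient, provided
that the loading rate is at most quasi-polynomial in the shortest
period. The result is uniform in the number of distinct periods and in
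their common factors. One consequence is that periods of only about
$\ln L$ are necessary and sufficient to obtain the full capacity
$\log_2L$.

First, we define the model, prove the upper bound and evaluate the
capacity in examples. Next, we show that one delay can serve all periods
at once. The Gaussian field that appears here is related to the
nonhierarchical random energy model of Bolthausen and Kistler \cite{BoK}.
They treat a fixed number of components, whereas we need estimates
uniform in that number. Finally, we construct the network. The
construction borrows successive selection from sparse regression codes
\cite{VST}, steering by stochastic control from \cite{Follmer,MZ}, and
iterative repair from \cite{KR,LV}.

\section{Delayed Network Storing Limit Cycles}
\subsection{Model}
As in \cite{MO}, the neurons are updated synchronously by
\begin{equation}
x_i^{t+1}=\sgn\Big(\sum_{l=0}^{L-1}\sum_{j\ne i}J_{ij}^lx_j^{t-l}\Big),
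\qquad \sgn(0)=+1 .
\label{eq:dyn}
\end{equation}
A network is \emph{admissible} if at most $N^2$ of the real weights
$J_{ij}^l$ are nonzero. Self-connections are excluded because one
self-connection of a suitable delay would reproduce every cycle
trivially.

A \emph{profile} $\rho$ consists of positive numbers $\rho_p$ with sum
one, indexed by a finite set $\mathcal P$ of periods. At loading rate
$\alpha$, we put $\alpha_p=\alpha\rho_p$ and take
$\lfloor\alpha_pN/p\rfloor$ cycles of period $p$. Let $M_p$ index the
patterns in these cycles, and let $M=\bigcup_pM_p$ and $P=|M|$. For
$\mu\in M$, the index $\mu+h$ denotes the pattern $h$ steps later in the
same cycle. The components $\xi_i^\mu$ are independent uniform signs.
The network \emph{stores} the cycles if
\[
\xi_i^{\mu+1}=\sgn\Big(\sum_l\sum_{j\ne i}J_{ij}^l\xi_j^{\mu-l}\Big)
\quad\text{for all $i$ and $\mu$.}
\]
``With high probability'' refers to $N\to\infty$ with $L,\rho,\alpha$
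fixed. The storage capacity $\alpha_C$ is the supremum of those $\alpha$
for which, with high probability, some admissible network stores the
cycles. We write $|\cdot|$ for the Euclidean norm of a vector and
$\|\cdot\|$ for the operator norm of a matrix.

\subsection{Storage Capacity}
Define
\[
\rho(d)=\sum_{p\mid d}\rho_p,\qquad
\Gamma=\min_{d:\,\rho(d)>0}\frac{\log_2d}{\rho(d)},\qquad
\alpha_*=\min\{\log_2L,\Gamma\},
\]
and let $p_*$ be the smaller of $L$ and the shortest period.

\begin{theorem}\label{thm:main}
For $0<\varepsilon<1$ and $B\ge1$ there is $p_0=p_0(\varepsilon,B)$ such
that the following holds for all $L$ and $\rho$ with $p_*\ge p_0$.
\begin{enumerate}
\item[(a)] If $\alpha\ge(1+\varepsilon)\alpha_*$, then with high
probability no admissible network stores the cycles.
\item[(b)] Suppose $\alpha\le(1-\varepsilon)\alpha_*$ and
$\ln\alpha\le(\ln p_*)^B$. There is $\delta>0$, independent of $N$, such
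that with high probability some network with at most one synapse per
ordered pair of neurons stores the cycles and has the following
property. If $L$ consecutive states each differ in at most $\delta N$
neurons from the corresponding $L$ consecutive patterns of a cycle, then
the network follows that cycle exactly after at most $L(1+\log_2N)$
steps.
\end{enumerate}
\end{theorem}

Hence $\alpha_C=(1+o(1))\alpha_*$ as $p_*\to\infty$, provided that
$\ln\alpha_*\le(\ln p_*)^B$. If all periods are at most $X$, then
$\Gamma\le\log_2\lcm(1,\dots,X)=O(X)$. Since also $\alpha_*\le\log_2L$,
the proviso holds with $B=2$ whenever the longest period is at most a
fixed power of the shortest.

\subsection{Upper Bound by Counting}
The following version of Cover's argument \cite{Cover} needs no
restriction on the periods.

\begin{proposition}\label{prop:count}
Let $m=\min(d,L)$ and $A=\alpha\rho(d)$. If $A>1$ and $2^A>e^2mA$, then
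with high probability no admissible network stores the cycles.
\end{proposition}

\begin{proof}
Consider only the $P_d=(A+o(1))N$ patterns in cycles whose period
divides $d$. On these patterns the input $(\xi_j^{\mu-l})_\mu$ depends
only on $j$ and $l\bmod d$. A neuron therefore has at most $Nm$
different inputs. In an admissible network, some neuron $i$ uses at most
$N$ of them.

There are at most $\binom{Nm}{N}\le(em)^N$ choices of inputs.
Homogeneous halfspaces in $\mathbb R^N$ have VC dimension $N$, so each
choice produces at most $(eP_d/N)^N$ output vectors by Sauer's lemma.
The required output of neuron $i$ is uniform on $\{\pm1\}^{P_d}$ and
independent of its inputs. The probability of storage is thus at most
$N(e^2mP_d/N)^N2^{-P_d}$, which tends to zero.
\end{proof}

If $\alpha\ge(1+\varepsilon)\alpha_*$, some $d$ satisfies $m\ge p_*$ and
$A\ge(1+\varepsilon)\log_2m$. For large $p_*$ the proposition applies,
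which proves Theorem~\ref{thm:main}(a). Taking $d=1$ shows also that
$6N$ equilibrium states cannot be stored, whatever the value of $L$.

\subsection{Dependence on the Periods}
\begin{corollary}\label{cor}
Let $X$ and $L$ both tend to infinity, at arbitrary rates.
\begin{enumerate}
\item[(i)] If all cycles have period $X$, then
$\alpha_C\sim\log_2\min(X,L)$.
\item[(ii)] The supremum of $\alpha_C$ over all profiles with periods at
most $X$ is asymptotic to $\min\{\log_2L,X/\ln2\}$. It is attained
asymptotically with prime periods.
\item[(iii)] If $\rho$ is uniform on the integers in $(X/2,X]$, then
$\alpha_C\sim\min\{\log_2L,\Gamma\}$, where
$\Gamma=\exp\big((\sqrt2+o(1))\sqrt{\ln X\ln\ln X}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (i) is immediate from Theorem~\ref{thm:main}.

For the upper bound in (ii), apply Proposition~\ref{prop:count} with
$d=\lcm(1,\dots,X)=e^{(1+o(1))X}$. For the lower bound, use the primes
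in $(X/\ln X,X]$ with $\rho_p=(\ln p)/Z$, where $Z=\sum\ln p\sim X$.
Then $\rho(d)\le(\ln d)/Z$, with equality when $d$ is one of these
primes. Hence $\Gamma=Z/\ln2$, and the theorem applies.

For (iii), let $\Psi(X,Y)$ count the integers up to $X$ with no prime
factor above $Y$. By \cite[Theorem 10.1]{BLP},
\begin{equation}
\min_{Y\ge2}\frac{XY}{\Psi(X,Y)}
=\exp\big((\sqrt2+o(1))\sqrt{\ln X\ln\ln X}\big).
\label{eq:smooth}
\end{equation}
Suppose that $d$ has $k$ distinct prime factors, and let $Y$ be the
$k$th prime. Replacing these factors by the first $k$ primes shows that
$d$ has at most $\Psi(X,Y)$ divisors up to $X$. Also $\log_2d\ge cY$
for a constant $c>0$, by Chebyshev's bound. So $\Gamma$ is at least a
constant times (\ref{eq:smooth}).

Conversely, let $d$ be the least common multiple of the integers counted
by $\Psi(X,Y)$, so that $\log_2d\le Y\log_2X$. Multiplication by a power
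of two moves each of these integers to a divisor of $d$ in $(X/2,X]$.
Each image has at most $1+\log_2X$ preimages. So $\Gamma$ is at most
$O(\ln^2X)$ times (\ref{eq:smooth}).
\end{proof}

Thus using every available period is far worse than using only the prime
ones. In (iii) the limit is set by the periods with only small prime
factors, through the same optimization that governs sieve methods of
factoring.

\section{Synaptic Pruning}
This section proves Theorem~\ref{thm:main}(b). Put
\[
g^2=2(1+\varepsilon)\ln2,\qquad g_p=g\sqrt{\alpha_p},\qquad a_p=g_p^2/2 .
\]
The assumption $\alpha\le(1-\varepsilon)\alpha_*$ gives
\begin{equation}
\sum_{p\mid d}a_p\le(1-\varepsilon^2)\ln\min(d,L)\qquad(d\ge1).
\label{eq:hall}
\end{equation}
We call a function \emph{regular} if it is bounded and has bounded
continuous derivatives of orders one and two.

\subsection{Necessity of Sharing One Delay among Many Periods}
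The correlation between two neurons at lag $l$ is a sum of periodic
contributions, one from each period. We model them by independent
standard Gaussian variables $G_p(k)$, $k\in\mathbb Z/p\mathbb Z$. The
delay that survives pruning must make all the $G_p(l)$ large on average.
It also transmits the neighboring values $G_p(l+h)$, and these act as
cross-talk inside a cycle.

A \emph{pruning rule} is an odd regular map
$\varphi=(\varphi_0,\dots,\varphi_{L-1})$ of $G$ such that at most one
component is nonzero at each point and $\E|\varphi(G)|^2=1$. Its
\emph{response} is
\[
c_{p,h}=\sum_{l=0}^{L-1}\E\big[\varphi_l(G)\,G_p(l+h)\big],
\qquad h\in\mathbb Z/p\mathbb Z .
\]
A \emph{mixture} is a finite list of rules with proportions, and its
response is the weighted average of theirs. We want the vector
$c_p=(c_{p,h})_h$ to be close to $g_p\delta_0$, where $\delta_0$ is the
unit vector at $h=0$.

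\begin{proposition}\label{prop:select}
There are integers $r$ and $p_0$, depending only on $\varepsilon$ and
$B$, with the following property. If $p_*\ge p_0$ and (\ref{eq:hall})
holds, then for some mixture the errors $e_p=c_p/g_p-\delta_0$ satisfy
\begin{equation}
\sum_pa_p|e_p|^{2r}\le(\ln p_*)^{-B-1}.
\label{eq:select}
\end{equation}
\end{proposition}

The proof is in Appendix A. We fix such a mixture.

\subsection{Repeated Overgrowth and Pruning}
We add synapses in rounds, so that the total input for each pattern
follows a Brownian motion conditioned to end with the correct sign. The
cost of this conditioning is the source of the factor $\ln2$.

\begin{lemma}\label{lem:drift}
There are $\kappa>0$ and $C_1$, depending only on $\varepsilon$ and $r$,
with the following property. For every $\theta>0$ there are $\Delta>0$
and regular functions $b_0,\dots,b_{S-1}$ such that the recursion
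\begin{equation}
x_0=0,\qquad x_{s+1}=x_s+\Delta b_s(x_s)+\sqrt\Delta\,\zeta_s,
\label{eq:macro}
\end{equation}
with independent standard Gaussian $\zeta_s$, satisfies
$\gamma_s^2:=\E\,b_s(x_s)^2>0$ and
\[
\Delta\sum_s\gamma_s^2\le(2+\varepsilon)\ln2,\qquad
\E(4\kappa-x_S)_+^2\le\theta,\qquad
\E\Big|\Delta\sum_sb_s(x_s)\Big|^{2r}\le C_1 .
\]
\end{lemma}

The proof is in Appendix B. We take $\theta=(\ln p_*)^{-B-1}/\alpha$ and
put $\nu_s=\Delta\gamma_s^2/g^2$, so that
$\sum_s\nu_s\le1-\varepsilon/4$.

Divide the neurons into $Q=\lceil16/\varepsilon\rceil$ groups of nearly
equal size. For each group, choose disjoint sets
$I_0,\dots,I_{S-1},I_*$ of neurons outside it, with
$|I_s|=\lfloor\nu_sN\rfloor$ and
$|I_*|=n=\lfloor\varepsilon N/8\rfloor$. Assign rules $\varphi^j$ to the
neurons $j\in I_s$ in the proportions of the mixture, up to rounding.
The members of the group receive synapses only from these sets.

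Fix a neuron $i$ of the group, and write $y^\mu=\xi_i^{\mu+1}$. Start
from $z_0=0\in\mathbb R^M$. In round $s$, for $j\in I_s$, set
\begin{align*}
\psi_s^\mu&=y^\mu b_s(y^\mu z_s^\mu),&
T_p^j(k)&=\frac1{\gamma_s\sqrt{\alpha_pN}}
 \sum_{\mu\in M_p}\psi_s^\mu\xi_j^{\mu-k},\\
J_{ij}^l&=\frac{g}{\gamma_s\sqrt N}\,\varphi^j_l(T^j),&
v_s^\mu&=\sum_{j\in I_s}\sum_lJ_{ij}^l\xi_j^{\mu-l},
\end{align*}
and then put
\[
z_{s+1}^\mu=z_s^\mu+v_s^\mu-\Delta\sum_he_{p,h}\psi_s^{\mu+h}
\qquad(\mu\in M_p).
\]
Here $T^j$ is correlation learning over all delays, weighted by the
signal $\psi_s$, and $\varphi^j$ prunes all delays but one. The
auxiliary variable $z_s$ is the total input with the cross-talk removed.
The actual total input is
\begin{equation}
u^\mu=\sum_sv_s^\mu=z_S^\mu+\chi^\mu,\qquad
\chi^\mu=\sum_he_{p,h}\,\Delta\sum_s\psi_s^{\mu+h}.
\label{eq:u}
\end{equation}

\begin{lemma}\label{lem:macro}
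For each $p$, the empirical distribution over the cycles of period $p$
of $(y^\mu,z_0^\mu,\dots,z_S^\mu)_{\mu\in\mathrm{cycle}}$ converges
weakly in probability. The limit consists of $p$ independent copies of
$(\sigma,\sigma x_0,\dots,\sigma x_S)$, where $\sigma$ is a uniform sign
independent of (\ref{eq:macro}). Moreover, $\E(u^\mu)^4$ is bounded
uniformly in $\mu$ and $N$.
\end{lemma}

This lemma is also proved in Appendix B. In the limit, $\chi^\mu$ is a
linear combination of independent symmetric variables. Khintchine's
inequality and Lemma~\ref{lem:drift} give
$\E|\chi^\mu|^{2r}\le C_2|e_p|^{2r}$, with $C_2$ depending only on
$\varepsilon$ and $r$. We also have
\[
(3\kappa-y^\mu u^\mu)_+^2
\le2(4\kappa-y^\mu z_S^\mu)_+^2+2\kappa^{2-2r}|\chi^\mu|^{2r}.
\]
Measure the remaining error by
\[
f(y)=\sum_{\mu\in M}\operatorname{dist}\big(y^\mu u^\mu,[3\kappa,K]\big)^2 .
\]
By the fourth moment bound, $f/N$ converges in $L^1$ to a constant
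$f_\infty$. For a sufficiently large fixed $K$, (\ref{eq:select}) and
the choice of $\theta$ give
\begin{equation}
f_\infty\le C_0(\ln p_*)^{-B-1},\qquad C_0=C_0(\varepsilon,B).
\label{eq:finf}
\end{equation}
From now on, constants $C$ and $C_q$ may depend on every parameter
except $N$.

\subsection{Removal of the Remaining Errors}
Let $\Xi=(\xi_j^\mu)_{\mu\in M,\,j\in I_*}$ and
$W=I-\Xi\Xi^{\mathsf T}/n$. We use the restricted isometry property of
random sign matrices \cite{BDDW}. For a universal $c>0$ and
$m=\lfloor cn/\ln(2+P/n)\rfloor\le N$, it states that with high
probability
\begin{equation}
\text{every principal submatrix of $W$ of order at most $4m$ has norm
at most $1/4$.}
\label{eq:rip}
\end{equation}
Put $\kappa_k=2^{-k}\kappa/5$. Since $\ln\alpha\le(\ln p_*)^B$, we have
$m\ge c'N(\ln p_*)^{-B}$ with $c'=c'(\varepsilon)>0$. This is the only
use of that assumption. By (\ref{eq:finf}), if $p_0$ is large enough,
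then $f_\infty N\le\kappa_0^2m/3$.

We now condition on the patterns of all neurons outside the group. With
high probability they have the following three properties:
(\ref{eq:rip}) holds; the matrix of these patterns has norm at most
$C\sqrt N$; and the conditional mean of $f$ is at most $\kappa_0^2m/2$.
The second is the standard norm bound for random sign matrices, and the
third follows from the $L^1$ convergence. We assume all three for each
of the $Q$ groups.

Under this conditioning, the vectors $y$ of the neurons in the group are
independent and uniform. Call $y$ \emph{good} if $f(y)\le\kappa_0^2m$.
For other $y$ we reset all weights of the neuron to zero.

For good $y$ we proceed as in \cite{LV}. Choose a regular nondecreasing
$1$-Lipschitz function $\vartheta\ge2\kappa$ that is the identity on
$[5\kappa/2,K+\kappa/2]$. Choose a smooth odd $1$-Lipschitz function
$\Phi$ with bounded second derivative, such that $\Phi=0$ on $[-1,1]$
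and $|\Phi(x)-x|\le2$. Put $\Phi_k(x)=\kappa_k\Phi(x/\kappa_k)$, acting
coordinatewise, and
\[
R_0^\mu=y^\mu\vartheta(y^\mu u^\mu)-u^\mu,\qquad R_{k+1}=\Phi_k(WR_k).
\]
We claim that
\begin{equation}
\text{$R_k$ has at most $m$ nonzero entries and }|R_k|\le\kappa_k\sqrt m .
\label{eq:sparse}
\end{equation}
For $k=0$, we have $|R_0|^2\le f$, and there are at most $4f/\kappa^2$
nonzero entries. If (\ref{eq:sparse}) holds for $k$, then by
(\ref{eq:rip}) any $m$ entries of $WR_k$ have norm at most
$\kappa_k\sqrt m/4$. So fewer than $m$ entries exceed $\kappa_k$ in
absolute value, and the claim follows for $k+1$.

Let $k_N=\lceil\log_2N\rceil$, and add the undelayed synapses
\[
J_{ij}^0=\frac1n\sum_{k<k_N}\sum_\mu R_k^\mu\xi_j^\mu\qquad(j\in I_*).
\]
They change the total input by
\[
\sum_{k<k_N}(I-W)R_k=R_0-R_{k_N}+\sum_{k<k_N}(R_{k+1}-WR_k).
\]
Each coordinate of this vector differs from that of $R_0$ by at most
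$\kappa_0+2\sum_k\kappa_k\le\kappa$. As a result, for good $y$,
\begin{equation}
\xi_i^{\mu+1}\sum_{l,j}J_{ij}^l\xi_j^{\mu-l}\ge\kappa
\qquad\text{for every }\mu\in M.
\label{eq:margin}
\end{equation}

\subsection{Recall from a Noisy State}
Let $J_i\in\mathbb R^{NL}$ be the complete weight vector of neuron $i$.

\begin{lemma}\label{lem:sens}
Under the above conditioning, for every $q\ge2$ and every
$v\in\mathbb R^{NL}$,
\[
\Prob[\,y\text{ is not good}\,]\le C_qN^{-q},\qquad
\E|J_i\cdot v|^q\le C_q\big(|v|^2/N\big)^{q/2}.
\]
\end{lemma}

The proof is in Appendix C. By the first estimate, (\ref{eq:margin})
holds for all neurons with high probability. The network then stores the
cycles, and it has at most one synapse per ordered pair.

Suppose that each of the last $L$ states contains at most $k$ errors,
where $1\le k\le\delta N$. The error vector $v\in\{0,\pm2\}^{NL}$ has at
most $Lk$ nonzero entries, so there are at most $(2eN/k)^{Lk}$
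possibilities for it. By (\ref{eq:margin}), neuron $i$ can err at the
next step only if $|J_i\cdot v|\ge\kappa$. For fixed $v$, these events
are conditionally independent within a group, and each has probability
at most $\pi=C_q(k/N)^{q/2}$.

Take $q/2=2Q(L+2)+1$. For small $\delta$, the probability that more than
$k/(2Q)$ of the events occur in the group is at most
\[
(2eQ\pi N/k)^{k/(2Q)}\le\big(C(k/N)^{L+2}\big)^k .
\]
Summing over $v$ gives at most $(C(k/N)^2)^k\le(k/N)^k$, again for small
$\delta$. The sum over $k$ and over the groups is $O(1/N)$.

Hence, with high probability and for all such $k$ and $v$
simultaneously, the next state has at most $k/2$ errors. The largest
number of errors among the last $L$ states is therefore halved every $L$
steps, and it vanishes within $L(1+\log_2N)$ steps. This completes the
proof of Theorem~\ref{thm:main}.

\section{Conclusions}
We analyzed the error-free storage of random limit cycles in a delayed
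network with $N^2$ synapses and no self-connections. For large $L$ and
large periods, and when $\ln\alpha_*\le(\ln p_*)^B$, the capacity is
asymptotic to $\min\{\log_2L,\Gamma\}$. The logarithmic divergence found
for a long sequence in \cite{MO} therefore continues only up to a value
fixed by the divisibility of the periods. A common period makes this
value logarithmic in the period, while prime periods make it linear.

Our learning procedure is iterative and uses the current errors. We have
not determined the capacity of one-shot correlation learning for limit
cycles. The basin size $\delta$ may be very small. When the periods are
so disparate that $\ln\alpha\le(\ln p_*)^B$ fails, we have not proved a
matching lower bound.

\section*{Appendix A: Derivation of the Pruning Rule}
For a vector $\lambda=(\lambda_{p,h})$, put
\[
Y_\lambda(l)=\sum_{p,h}\lambda_{p,h}G_p(l+h),\qquad w_p=\lambda_{p,0}.
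\]
Let $t=\varepsilon^2/8$ and $\tau=t^2/4$. In this appendix, $C$ depends
only on $\varepsilon$. We first estimate the maximum of $Y_\lambda$
along one arithmetic progression. The argument combines soft covering
\cite{Wyner} with a transport inequality.

\begin{lemma}\label{lem:block}
Let $d,n\ge1$ be integers and $F\ge\max(1,\ln2n)$. Let $\lambda$ be
supported on a set $\mathcal S$ of periods, with $w_p\ge0$. Suppose that
numbers $b_p\ge0$, $p\in\mathcal S$, satisfy
$\sum_{p\mid dh}b_p\le\ln\min(h,2n)$ for all $h\ge1$. Then
\[
\E\max_{0\le h<n}Y_\lambda(dh)
\ge(1-2t)\sum_pw_p\sqrt{2b_p}-C|\lambda|F^{1/2-\tau}.
\]
\end{lemma}

\begin{proof}
Note that $\sum_pb_p\le\ln2n\le F$. Start with $D=1$. As long as some
$0<h<n$ violates
\begin{equation}
\sum_{p\mid dh,\ p\nmid dD}b_p\le F^{1-2\tau},
\label{eq:outer}
\end{equation}
replace $D$ by $\lcm(D,h)$. Each replacement increases
$\sum_{p\mid dD}b_p$ by more than $F^{1-2\tau}$. So the procedure stops
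with $\ln D\le F^{1+2\tau}$ and with (\ref{eq:outer}) valid for all
$0<h<n$. Call $p$ \emph{inner} if $p\mid dD$. An inner $p$ divides $dh$
if and only if it divides $d\gcd(h,D)$.

Let $v_p=\sqrt{2(1-2t)b_p}$. Define a law $\Pi$ for $G$ by choosing $h$
uniformly in $[0,n)$ and adding $v_p$ to $G_p(dh)$ for every
$p\in\mathcal S$. Its density with respect to the standard Gaussian law
is
\[
Z=\frac1n\sum_{0\le h'<n}\prod_p\exp\big(v_pG_p(dh')-v_p^2/2\big).
\]
Work under $\Pi$ with $h$ fixed, and let
$U_p=\exp(v_pG_p(dh)-v_p^2/2)$. These variables are independent, and
\[
\E U_p\le e^{2b_p},\qquad
\E U_p^t=e^{t(1+t)v_p^2/2}\le e^{t(1-t)b_p}.
\]
In the term $h'$ of $Z$, the factor of $p$ equals $U_p$ if
$p\mid d(h-h')$. Otherwise it is independent of all the $U$'s and has
mean one.

Write $Z=Z_0+\sum_{k\mid D}Z_k$. Here $Z_0$ is the term $h'=h$, and
$Z_k$ collects the terms $h'\ne h$ with $\gcd(h-h',D)=k$, of which there
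are at most $n/k$. By (\ref{eq:outer}),
\[
\E[Z_k\mid U_p,\ p\text{ inner}]
\le k^{-1}\exp(2F^{1-2\tau})\prod_{p\mid dk}U_p .
\]
Jensen's inequality and $\sum_{p\mid dk}b_p\le\ln k$ give
$\E Z_k^t\le\exp(2tF^{1-2\tau})k^{-t^2}$. Also
$\E Z_0^t\le n^{-t}(2n)^t\le2$. Since $D$ has at most $\log_2D$ prime
factors,
\[
\ln\sum_{k\mid D}k^{-t^2}
\le C\sum_{q\mid D,\ q\text{ prime}}q^{-t^2}
\le C(\log_2D)^{1-4\tau}\le CF^{1-2\tau}.
\]
By subadditivity of $x\mapsto x^t$, the relative entropy of $\Pi$
satisfies
\[
\E_\Pi\ln Z\le t^{-1}\ln\E_\Pi Z^t\le CF^{1-2\tau}.
\]

By the Gaussian transport inequality \cite{Talagrand}, the means of a
$1$-Lipschitz function under $\Pi$ and under the standard Gaussian law
differ by at most $\sqrt{2\E_\Pi\ln Z}$. The maximum in the lemma is
$|\lambda|$-Lipschitz. Under $\Pi$ its mean is at least $\sum_pw_pv_p$,
as we see by evaluating at the chosen $h$. The lemma follows.
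\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Choose $r$ so that $\omega:=1/(2r-1)\le\tau/8$ and $r\tau/2\ge B+2$.
Put $\eta=(\ln p_*)^{-\tau/4}$. Let $\mathcal T$ be the compact convex
set of all $c$ with $\sum_pa_p|c_p/g_p-\delta_0|^{2r}\le\eta^{2r}$.
Since $\eta^{2r}<(\ln p_*)^{-B-1}$, it suffices to show that
$\mathcal T$ meets the closed convex hull of the responses.

\medskip\noindent\emph{Step 1: duality.}
Let $\lambda\ne0$, and let $\mathcal A$ be the set of distinct linear
forms in $G$ among the $\pm Y_\lambda(l)$, $0\le l<L$. Write each
$A\in\mathcal A$ as $s_AY_\lambda(l_A)$, with $l_{-A}=l_A$ and
$s_{-A}=-s_A$. Let $\iota$ be a smooth step function, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$. After normalization,
\[
\varphi_l=\sum_{A:\,l_A=l}s_A\prod_{A'\ne A}\iota\big(k(A-A')\big)
\]
is a pruning rule. As $k\to\infty$, its response satisfies
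$\lambda\cdot c\to\E\max_l|Y_\lambda(l)|$. By the separation theorem, it
is now enough to find, for each $\lambda\ne0$, a point $c\in\mathcal T$
with
\begin{equation}
\lambda\cdot c\le\E\max_{0\le l<L}Y_\lambda(l).
\label{eq:dual}
\end{equation}

Put $x_p=|\lambda_p|/g_p$, and scale $\lambda$ so that
$\sum_pa_px_p^{1+\omega}=1$. Let $\eta_p=\eta x_p^\omega$ and
$c_p=g_p(\delta_0-\eta_p\lambda_p/|\lambda_p|)$, omitting the last term
if $\lambda_p=0$. As $2r\omega=1+\omega$, we have $c\in\mathcal T$ and
$\sum_p\eta_pg_p|\lambda_p|=2\eta$. Therefore
\begin{equation}
\lambda\cdot c\le\sum_{p\in\mathcal K}w_pg_p-\eta,\qquad
\mathcal K=\{p:\ w_p>\eta_p|\lambda_p|/2\}.
\label{eq:K}
\end{equation}
If $\mathcal K$ is empty, (\ref{eq:dual}) is clear. We assume that it is
not.

\medskip\noindent\emph{Step 2: a chain of divisors.}
For $S\subset\mathcal K$ let $\Lambda(S)=\ln\min(\lcm S,L)$, with
$\Lambda(\emptyset)=0$. The function $\ln\lcm S$ is increasing and
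submodular, and hence so is $\Lambda$. We write $a(S)=\sum_{p\in S}a_p$,
and similarly $b(S)$. By (\ref{eq:hall}),
$a(S)\le(1-\varepsilon^2)\Lambda(S)$.

We use the filling procedure of Fujishige \cite{Fujishige}. Set
$b_p=\zeta w_p^2$ and increase $\zeta$ from zero. Freeze $b_p$ as soon
as $p$ belongs to a set $S$ that is tight, meaning $b(S)=\Lambda(S)$.
The inequalities $b(S)\le\Lambda(S)$ always hold, and by submodularity a
union of tight sets is tight. We obtain tight sets
$\emptyset=S_0\subset S_1\subset\cdots$, ending with $\mathcal K$, and
numbers $\beta_1>\beta_2>\cdots>0$ such that
$w_p=\beta_k\sqrt{2b_p}$ on $S_k\setminus S_{k-1}$.

The numbers $F_k=\Lambda(S_k)=b(S_k)$ increase strictly, and
$F_1\ge\ln p_*$. In particular, $\lcm S_k<L$ except possibly for the
last $k$. Put
\[
V=\sum_{p\in\mathcal K}w_p\sqrt{2b_p}=2\sum_k\beta_k(F_k-F_{k-1}),
\]
so that $\beta_k\le V/(2F_k)$. On $S_k\setminus S_{k-1}$ we have
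$w_pg_p\le\beta_k(a_p+b_p)$. Summation by parts, with
$a(S_k)\le(1-\varepsilon^2)F_k$, gives
\begin{equation}
\sum_{p\in\mathcal K}w_pg_p\le(1-\varepsilon^2/2)V.
\label{eq:V}
\end{equation}

\medskip\noindent\emph{Step 3: choosing the delay.}
For each power of two $F$, merge the sets $S_k\setminus S_{k-1}$ with
$F/4\le F_k<F/2$ into one block. A nonempty block has $F>2\ln p_*$ and
has the form $S^+\setminus S^-$ for two members of the chain. Put
$d=\lcm S^-$ and $n=\lfloor\min(\lcm S^+,L)/d\rfloor$. Then
$\ln2n\le F$. Since $S^-$ is tight,
\[
\sum_{p\in S^+\setminus S^-,\ p\mid dh}b_p
\le\min\{\ln dh,\Lambda(S^+)\}-\ln d\le\ln\min(h,2n).
\]
So Lemma~\ref{lem:block} applies to the block.

Start with $l=0$ and treat the blocks in increasing order. At each
block, replace $l$ by the number $l+dh$, $0\le h<n$, that maximizes the
contribution of this block to $Y_\lambda$. By induction, $l<d$ before
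the replacement and $l<dn\le L$ after it. The contributions of earlier
blocks do not change, because their periods divide $d$. The field of the
current block is stationary and independent of the previous value of
$l$. The periods outside $\mathcal K$ are independent of the final $l$
and contribute mean zero. Consequently,
\begin{equation}
\E\max_lY_\lambda(l)\ge(1-2t)V-C\sum_F|\lambda^{(F)}|F^{1/2-\tau},
\label{eq:sum}
\end{equation}
where $\lambda^{(F)}$ is the restriction of $\lambda$ to the block $F$.

Within this block $\beta_k\le2V/F$, so that $\sum w_p^2\le2V^2/F$. Also
$\sum a_p\le F/2$. If $x_p\ge F^{-2}$, the definition of $\mathcal K$
gives $|\lambda_p|\le2\eta^{-1}F^{2\omega}w_p$. Otherwise
$|\lambda_p|^2\le2a_pF^{-4}$. Thus
\[
|\lambda^{(F)}|\le3\eta^{-1}F^{2\omega-1/2}V+F^{-3/2}.
\]
The last term of (\ref{eq:sum}) is therefore at most
$CV(\ln p_*)^{-\tau/2}+C/\ln p_*$. For large $p_0$ this is at most
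$\varepsilon^2V/4+\eta$. The right side of (\ref{eq:sum}) is then at
least $(1-\varepsilon^2/2)V-\eta$. Together with (\ref{eq:K}) and
(\ref{eq:V}), this proves (\ref{eq:dual}).
\end{proof}

\section*{Appendix B: Derivation of the Macrodynamics of Learning}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $w$ be a Brownian motion and $H(t,x)=\Prob[x+w_{1-t}\ge4\kappa]$.
Since $H(0,0)\to1/2$ as $\kappa\to0$, we can fix $\kappa>0$ with
$-2\ln H(0,0)<(2+\varepsilon)\ln2$. Let $b=\partial_x\ln H>0$. The
solution of $dx=b(t,x)\,dt+dw$, $x_0=0$, is Brownian motion conditioned
on $x_1\ge4\kappa$ \cite{Follmer}. By It\^o's formula,
$d\ln H=\frac12b^2dt+b\,dw$, and so
\[
\E\int_0^1b^2dt=-2\ln H(0,0).
\]
For $t_1<1$ we have $0\le\int_0^{t_1}b\,dt\le x_1-w_1$. The $2r$th
moment of the right side is finite and does not depend on $\theta$.

Choose $t_1<1$ with $\E(4\kappa-x_{t_1})_+^2<\theta$. On $[0,t_1]$ the
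drift is uniformly Lipschitz in $x$, and $|\partial_tb|\le C(1+|x|)$.
The Euler scheme therefore converges in every $L^q$, and a fine enough
scheme satisfies the three inequalities strictly, for a suitable $C_1$.
Finally, truncate and mollify its finitely many drift functions. This
does not increase their Lipschitz constants, and the inequalities
persist by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:macro}]
We use induction on $s$. Condition on $y$ and on the patterns of
$I_0,\dots,I_{s-1}$. Then $\psi_s$ is fixed and bounded, and the neurons
$j\in I_s$ contribute independently. Passing to subsequences, we may
suppose that the convergence up to round $s$ holds almost surely.

In the limit, the entries of $\psi_s$ within a cycle are independent and
symmetric, with variance $\gamma_s^2$. So the covariance matrix of $T^j$
tends to the identity. The coefficients of $T^j$ are $O(N^{-1/2})$, and
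hence $T^j$ converges in law to $G$.

Put $X_j^\mu=\sum_l\varphi_l^j(T^j)\xi_j^{\mu-l}$. For $\mu\in M_p$, the
coefficient of $\xi_j^{\mu-l}$ in $T_p^j(l+h)$ is
$\psi_s^{\mu+h}/(\gamma_s\sqrt{\alpha_pN})$. We expand $\varphi_l^j$ in
this one sign and use Gaussian integration by parts,
$\E\,\partial\varphi_l/\partial G_p(k)=\E\,\varphi_lG_p(k)$. This gives
\[
\E X_j^\mu=\frac1{\gamma_s\sqrt{\alpha_pN}}
\Big(\sum_hc_{p,h}(\varphi^j)\,\psi_s^{\mu+h}+o(1)\Big).
\]
Since at most one component of $\varphi^j$ is nonzero,
\[
\E X_j^\mu X_j^{\mu'}
=\sum_l\E\big[\varphi^j_l(T^j)^2\,\xi_j^{\mu-l}\xi_j^{\mu'-l}\big]
=\delta_{\mu\mu'}+o(1).
\]
For $\mu\ne\mu'$ we used that changing one sign moves $T^j$ by
$O(N^{-1/2})$. All errors are uniform in $\mu$ and $\mu'$.

Now sum over $j\in I_s$ and use $\nu_sg^2/\gamma_s^2=\Delta$. The mean
of $v_s^\mu$ is $\Delta\sum_h(c_{p,h}/g_p)\psi_s^{\mu+h}+o(1)$, and the
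covariances are $\Delta\delta_{\mu\mu'}+o(1)$. By the central limit
theorem, on any two cycles the variables
$z_{s+1}^\mu-z_s^\mu-\Delta\psi_s^\mu$ are asymptotically independent
$N(0,\Delta)$, uniformly in the choice of the cycles. Thus the average
over cycles of a bounded Lipschitz test function has the asserted
limiting mean, and its conditional variance tends to zero. This
completes the induction.

Each $v_s^\mu$ is conditionally a sum of at most $N$ independent terms
of size $O(N^{-1/2})$ and mean $O(N^{-1})$. This gives the fourth moment
bound.
\end{proof}

\section*{Appendix C: Sensitivity of the Weights to the Patterns}
We prove Lemma~\ref{lem:sens}. For a vector function $F$ on
$\{\pm1\}^M$, let $DF(y)$ be the matrix whose $\mu$th column is
$F(y^{(\mu)})-F(y)$, where $y^{(\mu)}$ is $y$ with its $\mu$th sign
reversed. Let $\ell(F)\le\|DF\|$ be the largest norm of a column. For
real $F$ and uniform $y$, we use the moment inequality \cite{BBLM}
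\begin{equation}
\E|F-\E F|^q\le C_q\,\E|DF|^q\qquad(q\ge2).
\label{eq:bblm}
\end{equation}

Suppose that a map $\Theta$ acts separately on blocks of coordinates of
bounded size, with second derivatives at most $a$. Then
\begin{equation}
D(\Theta\circ F)=\Theta'(F)\,DF+H,\qquad\|H\|\le Ca\,\ell(F)\,\|DF\|.
\label{eq:chain}
\end{equation}
Indeed, by Taylor's formula, each entry of $H$ is at most $Ca$ times the
squared norm of the corresponding block of a column of $DF$. The
absolute column sums of $H$ are then at most $Ca\,\ell(F)^2$, and the
absolute row sums are at most $Ca\|DF\|^2$. The Schur test gives
(\ref{eq:chain}). If a bounded coordinatewise map also depends
explicitly on $y^\mu$ in its $\mu$th coordinate, this only adds a
bounded diagonal matrix.

\medskip\noindent\emph{The first $S$ rounds.}
The linear maps $\psi_s\mapsto(T^j)_j$ and
$(\varphi^j(T^j))_j\mapsto v_s$ have bounded norm. This follows from the
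norm bound on the pattern matrix, since shifts along cycles are
permutations. The remaining operations are bounded linear maps or are of
the kind just described. By induction on $s$, for every $y$ the matrices
$Du$ and $DR_0$ have bounded norm. So does $\sqrt N$ times the
difference matrix of the weights created in these rounds. Moreover
$|u|\le C\sqrt N$, and all these quantities are odd functions of $y$.

In particular, (\ref{eq:bblm}) bounds every moment of $u^\mu$. Let
$\phi(x)=\operatorname{dist}(x,[3\kappa,K])^2$, whose derivative is
Lipschitz. Then
\[
(Df)_\mu=\sum_{\mu'}y^{\mu'}\phi'(y^{\mu'}u^{\mu'})(Du)_{\mu'\mu}
+O\big(1+(u^\mu)^2\big).
\]
The first terms form a vector of norm at most $C\sqrt N$. Hence
$\E|Df|^q\le C_qN^{q/2}$. The mean of $f$ is at most $\kappa_0^2m/2$,
and $m$ is proportional to $N$. So (\ref{eq:bblm}) and Markov's
inequality, with $q$ arbitrary, prove the first assertion of the lemma.

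\medskip\noindent\emph{The removal of errors.}
Suppose that $y$ and all the $y^{(\mu)}$ are good. By (\ref{eq:sparse}),
each column of $DR_k$ has at most $2m$ nonzero entries. Since $\Phi_k$
is $1$-Lipschitz, (\ref{eq:rip}) gives $\ell(R_{k+1})\le\ell(R_k)/4$.
Hence $\ell(R_k)\le C4^{-k}$.

Write $DR_k=A_k+H_k$, where $A_0=0$ and
$A_{k+1}=\Phi_k'(WR_k)\,W\,DR_k$. Each $A_k$ has at most $m$ nonzero
rows. Let $C_W\ge1$ be a constant bound for $\|W\|$. By (\ref{eq:rip}),
and by (\ref{eq:chain}) with $a=C2^k$,
\[
\|A_{k+1}\|\le\tfrac14\|A_k\|+C_W\|H_k\|,\qquad
\|H_{k+1}\|\le C2^{-k}\big(\|A_k\|+\|H_k\|\big).
\]
The numbers $\sigma_k=\|A_k\|+4C_W\|H_k\|$ thus satisfy
$\sigma_{k+1}\le(\frac14+C2^{-k})\sigma_k$, and $\sum_k\sigma_k\le C$.
Since $\|\Xi\|/n\le C/\sqrt N$, we conclude that
$\|DJ_i\|\le C/\sqrt N$.

For every $y$ we have $|J_i|\le C$, by (\ref{eq:sparse}) and the reset
to zero. So $\|DJ_i\|\le C\sqrt N$ always. The probability that $y$ or
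some $y^{(\mu)}$ is not good is smaller than any power of $N$. Therefore
$\E|D(J_i\cdot v)|^q\le C_q(|v|^2/N)^{q/2}$. Finally, $f$ is even and
$J_i$ is odd in $y$, so $\E J_i=0$. Inequality (\ref{eq:bblm}) now gives
the second assertion. \qed

\end{document}
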